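\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}

\title{The shortest well-posed horizon of the LQ problem
with two-sided boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks how long the horizon of a time-invariant, discrete-time LQ
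problem with positive semidefinite cost and affine end-point constraints must
be before the problem is well posed, that is, solvable with uniquely
determined end-points for all boundary data. Let $d$ be the number of
constraints plus the number of end-point directions that are neither
constrained nor penalised. We show that, if any horizon is well posed, the
shortest one is at most $2^d$, and successive well-posed horizons are at most
$2^d$ apart. This bound does not depend on the order of the system, needs
neither controllability nor regularity of the extended symplectic pencil, and
is attained with integer data. We also find the largest distance between
successive well-posed horizons that can occur infinitely often for a system
of order $n$. It is $2^n$ for complex data, $3^{n/2}$ ($n$ even) or
$2\cdot3^{(n-1)/2}$ ($n$ odd) for real data, and
$\exp((1+o(1))\sqrt{n\log n})$ for rational data.
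\end{abstract}

\section{Introduction}

This paper is concerned with the role of the horizon in linear-quadratic (LQ)
problems whose initial and terminal states are jointly constrained and
penalised. Ferrante and Ntogramatzidis \cite{FN} used a solution of a
generalised Riccati equation to reduce such a problem to a linear equation in
the boundary values, without assuming modulus controllability or regularity
of the extended symplectic pencil. In their treatment the horizon is given.
At this level of generality, however, the problem may be well posed for one
horizon and ill posed for the next. If the horizons $1,\ldots,N$ have all
failed, when may one conclude that every horizon will fail? If both
end-points are assigned, $N$ equal to the order $n$ of the system is enough,
by the Cayley--Hamilton theorem.

Our purpose is to answer this question for arbitrary two-sided boundary
conditions. Well-posedness on a fixed interval has long been studied
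\cite{NWL}. Recent work on long horizons \cite{FLT,HS} derives turnpike and
sensitivity estimates under hypotheses that exclude recurring failures. The
orbit problem \cite{COW} asks whether a given initial state ever reaches a
given subspace, and so concerns one choice of boundary data. We are not aware
of earlier work on the shortest well-posed horizon.

We answer the question in two ways. First, Theorem~\ref{th:d} shows that
$N=2^d$ is enough, where $d$ is the number of constraints plus the number of
end-point directions that are neither constrained nor penalised. No smaller
function of $d$ will do. In particular, if $q$ constraints can be met with
arbitrary right-hand side on some horizon, then they can be met on a horizon
of length at most $2^q$, however large the system is. Second,
Theorems~\ref{th:n} and~\ref{th:q} give the worst long-run spacing of the
well-posed horizons in terms of $n$, exactly for complex and real data and up
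to a factor $1+o(1)$ in the exponent for rational data. For real data we only
bracket the worst \emph{shortest} horizon in terms of $n$, see
Remark~\ref{rem:open}.

The closest earlier result comes from number theory. Crittenden and Vanden
Eynden \cite{CV} proved the conjecture of Erd\H{o}s that $d$ arithmetic
progressions which cover $1,\ldots,2^d$ cover all the integers. Their theorem
is a decoupled special case of Theorem~\ref{th:d}, and our extremal examples
are modelled on the standard example showing its sharpness. The proofs in
\cite{Sun,BBMST} expand a product into $2^d$ exponentials. We follow that
idea, but replace the exponentials by commuting shift operators which act on
the columns of a determinant. This allows for coupled constraints, inputs and
Jordan blocks. The use of determinants to obtain bounds independent of the
ambient dimension goes back to Lov\'asz \cite{Lov}. A running example of
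order five accompanies the development.

\section{Statement of the problem}

Let $\F$ be $\mathbb R$ or $\mathbb C$. A star denotes the conjugate
transpose, so that $A^T$ is always a power. We consider the system
\begin{equation}\label{sys}
x(t+1)=A\,x(t)+B\,u(t),\qquad x(t)\in\F^n,\quad u(t)\in\F^m,
\end{equation}
with $n\ge1$, on a horizon $T\ge1$. The pair of end-points
$\xi=(x(0),x(T))\in\F^{2n}$ is subject to
\begin{equation}\label{con}
V\xi=V_0\,x(0)+V_1\,x(T)=v,
\end{equation}
where $V=[\,V_0\;\;V_1\,]$ has full row rank $q\ge0$. Let
$\Pi=\left[\begin{smallmatrix}Q&S\\S^*&R\end{smallmatrix}\right]\ge0$ and
$H\ge0$ be Hermitian matrices of sizes $n+m$ and $2n$, and let
$h\in\F^{2n}$. The problem studied in \cite{FN}, for $\F=\mathbb R$, is the
following.

\begin{problem}\label{pro}
Subject to (\ref{sys}) and (\ref{con}), minimise
\[
J(x,u)=\sum_{t=0}^{T-1}
\begin{bmatrix}x(t)\\u(t)\end{bmatrix}^{*}\Pi
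\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+(\xi-h)^*H(\xi-h).
\]
\end{problem}

We keep the \emph{data} $A,B,\Pi,H,V$ fixed and let $T$ vary. A horizon is
\emph{well posed} if, for all $v$ and $h$, Problem~\ref{pro} has a solution
and all its solutions have the same end-points. We do not ask for a unique
control, because on long horizons the control is never unique when the
extended symplectic pencil is singular \cite{FN}; see also
Remark~\ref{rem:unique}. The set of well-posed horizons, which may be empty,
is denoted by $\cW=\{T_1<T_2<\cdots\}$. We define
\[
\cL=\ker V,\qquad \cK=\ker V\cap\ker H,\qquad k=\dim\cK,\qquad d=q+k,
\]
and fix a basis matrix
$K=\left[\begin{smallmatrix}K_0\\K_1\end{smallmatrix}\right]$ of $\cK$. If
$H>0$, then $d=q$.

\begin{example}\label{ex}
Let $\Rot(\theta)$ denote the plane rotation by $\theta$. Take
\[
A=\diag\{-1,\Rot(\pi/2),\Rot(\pi/4)\},\quad B=0,\quad Q=0,\quad S=0,\quad
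R=1,\quad H=I.
\]
Let $V_0=V_1$ be the $3\times5$ matrix that selects the first coordinate of
each block. The three rows of $V_0+V_1A^T$ have disjoint supports. They vanish
for $T\equiv1\pmod2$, $T\equiv2\pmod4$ and $T\equiv4\pmod8$, respectively.
Hence $\cW=\{8,16,24,\ldots\}$.
\end{example}

A trajectory of (\ref{sys}) is \emph{null} if $(x(t),u(t))\in\ker\Pi$ for
$0\le t<T$. Let $\cG_T$ and $\cZ_T$ be the spaces of end-point pairs of all
trajectories and of null trajectories, respectively. A sequence
$\psi(0),\ldots,\psi(T)\in\F^n$ is \emph{adjoint} if
\[
\psi(t+1)^*(Ax+Bu)=\psi(t)^*x\qquad
\text{for all }(x,u)\in\ker\Pi\text{ and }0\le t<T .
\]

\begin{lemma}\label{lem:wp}
The following statements are equivalent:
\begin{description}
\item[(i)] $T$ is well posed;
\item[(ii)] $\cG_T+\cL=\F^{2n}$ and $\cZ_T\cap\cK=\{0\}$;
\item[(iii)] as $x$ ranges over the state trajectories and $\psi$ over the
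adjoint sequences, the vectors
\begin{equation}\label{vec}
\begin{bmatrix}V_0\,x(0)\\K_0^*\,\psi(0)\end{bmatrix}+
\begin{bmatrix}V_1\,x(T)\\-K_1^*\,\psi(T)\end{bmatrix}
\end{equation}
span $\F^d$.
\end{description}
\end{lemma}

\begin{proof}
The constraints are feasible for every $v$ if and only if $V\cG_T=\F^q$,
which is the first condition in (ii). A non-negative quadratic function
attains its minimum on a non-empty affine space. The minimisers form a coset
of the space of directions on which its quadratic part vanishes. For $J$,
these directions are the null trajectories with $\xi\in\cK$. Thus (i) and
(ii) are equivalent.

We claim that $\cZ_T^\perp$ consists of the pairs $(\psi(0),-\psi(T))$ with
$\psi$ adjoint. Such pairs are orthogonal to $\cZ_T$, because
$\psi(t)^*x(t)$ is constant along a null trajectory. Conversely, let
$(\alpha,\beta)\in\cZ_T^\perp$. Consider the space of all sequences with
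$(x(t),u(t))\in\ker\Pi$ for $t<T$ and $x(T)$ arbitrary. On this space, the
functional $\alpha^*x(0)+\beta^*x(T)$ vanishes whenever (\ref{sys}) holds.
It is therefore equal to
\[
\sum_{t=0}^{T-1}\psi(t+1)^*\bigl(Ax(t)+Bu(t)-x(t+1)\bigr)
\]
for some $\psi(1),\ldots,\psi(T)$. Set $\psi(0)=\alpha$. Comparing terms
shows that $\psi$ is adjoint and $\beta=-\psi(T)$, as claimed. Since
$\cZ_T\cap\cK=\{0\}$ if and only if $K^*\cZ_T^\perp=\F^k$, statements (ii)
and (iii) are equivalent.
\end{proof}

\section{A bound independent of the order of the system}

Every segment of a trajectory is a trajectory, and every segment of an
adjoint sequence is adjoint. We shall shorten a well-posed horizon by cutting
segments of equal length out of $d$ such pairs. The segments need not start
at the same time.

\begin{lemma}\label{lem:window}
Let $d\ge1$, $N=2^d$ and $T\ge N$. Let $a_i(t),b_i(t)\in\F^d$ be given for
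$1\le i\le d$ and $0\le t\le T$, and suppose that the $d$ vectors
$a_i(0)+b_i(T)$ are linearly independent. Then there exist
$j\in\{1,\ldots,N\}$ and $s_1,\ldots,s_d\in\{0,\ldots,j\}$ such that the $d$
vectors $a_i(s_i)+b_i(s_i+T-j)$ are linearly independent.
\end{lemma}

\begin{proof}
Extend the sequences by zero for $t>T$. For each $t\ge0$, define a function
of $s=(s_1,\ldots,s_d)\in\{0,1,\ldots\}^d$ by
\[
D_t(s)=\det\bigl[\,a_1(s_1)+b_1(s_1+t)\;\;\cdots\;\;
a_d(s_d)+b_d(s_d+t)\,\bigr].
\]
Let $\sigma_i$ be the operator on functions of $s$ that replaces $s_i$ with
$s_i+1$. These operators commute. For $I\subseteq\{1,\ldots,d\}$, let
$\sigma_I=\prod_{i\in I}\sigma_i$, and let $C_I(s)$ be the determinant whose
$i$-th column is $b_i(s_i)$ if $i\in I$ and $a_i(s_i)$ otherwise. By
multilinearity,
\[
D_t=\sum_I\sigma_I^{\,t}\,C_I .
\]
Now expand $\prod_I(z-\sigma_I)=\sum_{j=0}^Nc_jz^{N-j}$. We have $c_0=1$.
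Up to sign, $c_j$ is a sum of products of $j$ operators $\sigma_I$, so that
it has degree at most $j$ in each $\sigma_i$. Moreover,
\[
\sum_{j=0}^Nc_jD_{T-j}
=\sum_I\sigma_I^{\,T-N}\Bigl(\prod_{I'}(\sigma_I-\sigma_{I'})\Bigr)C_I=0 .
\]
At $s=0$, this identity expresses $D_T(0)$ as a linear combination of the
numbers $D_{T-j}(s)$ with $1\le j\le N$ and $s\in\{0,\ldots,j\}^d$. Since
$D_T(0)\ne0$, one of these numbers is non-zero.
\end{proof}

The next lemma generalises Example~\ref{ex}.

\begin{lemma}\label{lem:ap}
Let $q,k\ge0$ with $d=q+k\ge1$, and let $r_j+m_j\Z$, $1\le j\le d$, be
arithmetic progressions with $m_j\ge1$. There is a problem with these values
of $q$ and $k$, integer data and order $\sum_jm_j$, whose ill-posed horizons
are exactly the positive integers in the union of the progressions. With real
data, order $2d$ suffices.
\end{lemma}

\begin{proof}
Take $A=\diag\{E_1,\ldots,E_d\}$, $B=0$, $Q=0$, $S=0$ and $R=1$. Here $E_j$
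is the cyclic permutation matrix of size $m_j$ in the integer case, and
$\Rot(2\pi/m_j)$ in the real case. Both $\cG_T$ and $\cZ_T$ are the graph of
$A^T$. We choose $V$ and $H$ block by block, so that Lemma~\ref{lem:wp}(ii)
can be checked on each block separately. Let $e$ be the first unit vector.

On a block $j\le q$, impose $e^*\bigl(x_j(T)-E_j^{r_j}x_j(0)\bigr)=v_j$ and
use the end-point weight $I$. This block fails exactly when
$e^*E_j^T=e^*E_j^{r_j}$. On a block $j>q$, impose no constraint and use the
weight $2I-\kappa\kappa^*\ge0$, whose kernel is spanned by
$\kappa=(e,E_j^{r_j}e)$. This block fails exactly when
$E_j^Te=E_j^{r_j}e$. In both cases, failure means $T\equiv r_j\pmod{m_j}$.
\end{proof}

\begin{theorem}\label{th:d}
If $\cW$ is not empty, then $T_1\le2^d$, and $T_{i+1}-T_i\le2^d$ for any two
successive elements of $\cW$. For all $q,k\ge0$ there is a problem with
integer data for which $\cW$ is the set of positive multiples of $2^d$.
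\end{theorem}

\begin{proof}
If $d=0$, every horizon is well posed. Let $d\ge1$, and let $T>2^d$ be well
posed. By Lemma~\ref{lem:wp}, there are $d$ pairs $(x_i,\psi_i)$ for which
the vectors (\ref{vec}) are independent. Apply Lemma~\ref{lem:window} to
\[
a_i(t)=\begin{bmatrix}V_0\,x_i(t)\\K_0^*\,\psi_i(t)\end{bmatrix},\qquad
b_i(t)=\begin{bmatrix}V_1\,x_i(t)\\-K_1^*\,\psi_i(t)\end{bmatrix}.
\]
Since $0\le s_i\le j$, the interval $\{s_i,\ldots,s_i+T-j\}$ lies in
$\{0,\ldots,T\}$. The restrictions of $(x_i,\psi_i)$ to these intervals,
translated to start at time zero, show that $T-j$ satisfies
Lemma~\ref{lem:wp}(iii). Thus every well-posed $T>2^d$ is preceded by a
well-posed horizon at distance at most $2^d$, which gives both bounds.

For the last statement, apply Lemma~\ref{lem:ap} to the progressions
$2^{j-1}+2^j\Z$, $1\le j\le d$. Their union is the set of integers not
divisible by $2^d$.
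\end{proof}

\begin{example}
In Example~\ref{ex} we have $d=3$ and $T_1=8$. No system, of any order, has a
longer shortest well-posed horizon under three constraints with $H>0$.
\end{example}

When $k=0$, the exponential wait is possible only because the system need not
be reachable.

\begin{proposition}\label{prop:reach}
Let $(A,B)$ be reachable and $k=0$, and let $r_i=\rank V_i$ for $i=0,1$. At
most $r_0r_1\le q^2$ horizons are ill posed. For all $r_0,r_1\ge1$ there is
such a problem whose ill-posed horizons are $1,\ldots,r_0r_1$.
\end{proposition}

\begin{proof}
For a non-zero row vector $c$, let $\rho(c)=\min\{t\ge0:cA^tB\ne0\}$, which
is finite by reachability. Rows with distinct values of $\rho$ are
independent. Hence $\rho$ takes at most $r_i$ values on the row space of
$V_i$. If $T$ is ill posed, some row $y\ne0$ annihilates $V\cG_T$. This means
that $yV_0=-yV_1A^T$ and $yV_1A^tB=0$ for $t<T$. Since $yV\ne0$, we have
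$yV_1\ne0$. It follows that $yV_0\ne0$ and $T=\rho(yV_1)-\rho(yV_0)$, which
leaves at most $r_0r_1$ values for $T$.

For the second statement, take $H=I$ and the shift register
$x_0(t+1)=u(t)$, $x_j(t+1)=x_{j-1}(t)$, $1\le j\le r_0r_1$. Assign $x_i(0)$
for $0\le i<r_0$, and $x_j(T)$ for $j=r_0,2r_0,\ldots,r_1r_0$. The value
$x_j(T)$ is $x_{j-T}(0)$ if $j\ge T$, and $u(T-1-j)$ otherwise. Thus the
assigned quantities are dependent exactly when $T$ is one of the differences
$j-i$, and these are $1,\ldots,r_0r_1$.
\end{proof}

\begin{remark}\label{rem:unique}
Theorem~\ref{th:d} also holds for two other notions of well-posedness. If
only existence for all $v$ is required, take $H=I$ to obtain the bound $2^q$.
If the whole solution must be unique, the additional condition is that no
non-zero null trajectory has $\xi=0$. This condition passes to shorter
horizons, since such a trajectory can be prolonged by zeros, so the same
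proof applies. It is automatic when the extended symplectic pencil is
regular, because the $z$-transform of such a trajectory, with zero co-state,
lies in the kernel of the pencil.

For a single $v$, on the other hand, there is no bound in terms of $d$ and
$n$. If $A=\Rot(2\pi/N)$ and $B=0$, the constraints $x(0)=x(T)=(1,0)$ are
feasible exactly when $N$ divides $T$.
\end{remark}

\begin{remark}
Deciding whether $\cW\ne\emptyset$ is NP-hard for integer data. To see this,
use the encoding of 3-SAT by residues due to Stockmeyer and Meyer \cite{SM}.
Represent the $i$-th variable by the residue of $T$ modulo the $i$-th prime,
and exclude the residues other than $0$ and $1$. Each clause excludes one
residue modulo a product of three primes. Lemma~\ref{lem:ap} then gives a
problem of polynomial size which has a well-posed horizon if and only if the
formula is satisfiable.
\end{remark}

\section{Bounds in terms of the order of the system}

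We now fix $n$ instead of $d$, which can be as large as $2n$. If $\cW$ is
infinite, we call $\limsup_i(T_{i+1}-T_i)$ its \emph{spacing}. For
$\mathbb K\in\{\mathbb Q,\mathbb R,\mathbb C\}$, let $\gamma_{\mathbb K}(n)$
be the largest spacing among problems of order $n$ with data in $\mathbb K$.

We use some standard subspaces, see \cite{TSH}. Let $\mathcal R$ be the
reachable subspace. The initial states of null trajectories of length $T$
form a subspace that decreases with $T$ and equals $\mathcal V^\star$ for
$T\ge n$. The terminal states of null trajectories starting at zero form a
subspace that increases with $T$ and equals $\mathcal S^\star$ for $T\ge n$.
There is a matrix $F$, with entries in $\mathbb K$, such that $u=Fx$
generates a null trajectory from every state in $\mathcal V^\star$. Let
$A_F=A+BF$. Subtracting from a trajectory the closed-loop trajectory with the
same initial state, we find for $T\ge n$
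\begin{equation}\label{shear}
\cG_T=\Gamma_T(\F^n\times\mathcal R),\qquad
\cZ_T=\Gamma_T(\mathcal V^\star\times\mathcal S^\star),\qquad
\Gamma_T=\begin{bmatrix}I&0\\A_F^T&I\end{bmatrix}.
\end{equation}
By a \emph{minor sequence} we mean a fixed minor of $M_0+M_1A_F^TM_2$, with
$M_0,M_1,M_2$ constant, regarded as a function of $T\ge n$.

\begin{lemma}\label{lem:minor}
A minor sequence $f$ that vanishes at $2^n$ consecutive integers $T\ge n$
vanishes for all $T\ge n$. Moreover, every minor sequence has the form
\begin{equation}\label{exp}
f(T)=\sum_\mu c_\mu(T)\,\mu^T,
\end{equation}
where the $c_\mu$ are polynomials and $\mu$ ranges over the distinct products
of sublists of the non-zero eigenvalues of $A_F$, listed with multiplicity.
\end{lemma}

\begin{proof}
Let $A_1$ be the invertible part of $A_F$. For $T\ge n$ we can replace
$A_F^T$ with $A_1^T$ after changing $M_1$ and $M_2$. Apply the Cauchy--Binet
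formula to
\[
M_0+M_1A_1^TM_2=[\,M_0\;\;M_1\,]\,\diag\{I,A_1^T\}
\begin{bmatrix}I\\M_2\end{bmatrix}.
\]
It shows that $f(T)$ is a linear function of $\Lambda^T$, where $\Lambda$ is
the direct sum of all the exterior powers of $A_1$, including the zeroth.
The matrix $\Lambda$ is invertible, has size at most $2^n$, and has the
products $\mu$ as eigenvalues. This gives (\ref{exp}), as well as a
recurrence of order at most $2^n$ that can be run in both directions.
\end{proof}

Testing existence and uniqueness separately would lead to a product of two
minor sequences. The next lemma shows that a single one is enough.

\begin{lemma}\label{lem:single}
Let $T_0\ge n$ be well posed. There is a minor sequence $f$ such that
$f(T_0)\ne0$ and every $T\ge n$ with $f(T)\ne0$ is well posed.
\end{lemma}

\begin{proof}
Any two chains of subspaces have a common adapted basis. Choose one for
$\cZ_{T_0}\subseteq\cG_{T_0}$ and $\cK\subseteq\cL$. By Lemma~\ref{lem:wp},
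each basis vector lies in $\cG_{T_0}$ or in $\cL$, and none lies in both
$\cZ_{T_0}$ and $\cK$. Let the columns of $Y$ be the basis vectors that lie
in $\cG_{T_0}$ but not in $\cK$, and let the columns of $Y'$ be the others.
Then
\[
\cZ_{T_0}\subseteq\operatorname{im}Y\subseteq\cG_{T_0},\qquad
\cK\subseteq\operatorname{im}Y'\subseteq\cL .
\]
Set $Y_T=\Gamma_T\Gamma_{T_0}^{-1}Y$ and $f(T)=\det[\,Y_T\;\;Y'\,]$. This is
a minor sequence, and $f(T_0)\ne0$. By (\ref{shear}),
$\cZ_T\subseteq\operatorname{im}Y_T\subseteq\cG_T$. Hence $f(T)\ne0$ implies
both conditions in Lemma~\ref{lem:wp}(ii).
\end{proof}

The lower bounds come from the following construction.

\begin{lemma}\label{lem:real}
Let $E,M\in\mathbb K^{n\times n}$, where $E$ has distinct non-zero
eigenvalues. There is a problem of order $n$ with data in $\mathbb K$ for
which $\cW=\{T\ge1:\det(E^T-M)\ne0\}$. Its system is reachable and has one
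input, and $R=1$.
\end{lemma}

\begin{proof}
Take $A=E$, a cyclic vector $B\in\mathbb K^n$ of $E$, and $Q=0$, $S=0$,
$R=1$, $H=0$, $V=[\,-M\;\;I\,]$. Then $\cK=\cL$ is the graph of $M$, and
$\cZ_T$ is the graph of $E^T$. They intersect trivially if and only if
$\det(E^T-M)\ne0$. In that case they are complementary, so that also
$\cG_T+\cL=\F^{2n}$.
\end{proof}

\begin{theorem}\label{th:n}
If some $T\ge n$ is well posed, then any $2^n$ consecutive integers not
smaller than $n$ include a well-posed horizon. In particular, $T_1<n+2^n$
whenever $\cW\ne\emptyset$. Furthermore,
\[
\gamma_{\mathbb C}(n)=2^n,\qquad
\gamma_{\mathbb R}(n)=
\begin{cases}3^{n/2}&n\text{ even},\\
2\cdot3^{(n-1)/2}&n\text{ odd}.\end{cases}
\]
For both fields there is a problem of order $n$ whose well-posed horizons are
exactly the positive multiples of $\gamma_{\mathbb K}(n)$.
\end{theorem}

\begin{proof}
The first statement, and with it $\gamma_{\mathbb C}(n)\le2^n$, follows from
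Lemmas~\ref{lem:minor} and~\ref{lem:single}.

Let the data be real and $\cW$ infinite, and take $f$ as in
Lemma~\ref{lem:single}. Let $\varrho$ be the largest $|\mu|$ with $c_\mu\ne0$
in (\ref{exp}), and let $\ell$ be the largest degree of such a $c_\mu$ with
$|\mu|=\varrho$. Then
\[
f(T)=T^\ell\varrho^T\bigl(g(T)+o(1)\bigr),\qquad
g(T)=\sum_{j=1}^s\beta_j\,\omega_j^T,
\]
where $\beta_j\ne0$ and the $\omega_j$ are distinct numbers of the form
$\mu/|\mu|$. The vector $(g(T),\ldots,g(T+s-1))$ is the product of a fixed
invertible Vandermonde matrix and the vector $(\beta_j\omega_j^T)_j$, whose
norm is constant. It is therefore bounded away from zero. Hence, for large
$T$, one of $f(T),\ldots,f(T+s-1)$ is non-zero, and the spacing is at most
$s$.

Suppose that $A_F$ has $r$ pairs of non-real eigenvalues. A pair with
arguments $\pm\theta$ contributes one of the factors $1$,
$e^{\mathrm i\theta}$, $e^{-\mathrm i\theta}$ to $\mu/|\mu|$. The real
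eigenvalues together contribute a sign. Thus $s\le3^r$ if $2r=n$, and
$s\le2\cdot3^r$ if $2r<n$. This is the required upper bound for
$\gamma_{\mathbb R}(n)$.

For the lower bounds we use Lemma~\ref{lem:real}. In the complex case, take
$E=\diag\{e^{2\pi\mathrm i/2^j}:1\le j\le n\}$ and $M=-I$. The $j$-th factor
of $\det(E^T-M)$ vanishes exactly when $T\equiv2^{j-1}\pmod{2^j}$. Hence the
determinant is non-zero exactly when $2^n$ divides $T$. In the real case,
take the blocks $E_j=\Rot(2\pi/3^j)$ and $M_j=\diag\{-2,0\}$ for
$1\le j\le\lfloor n/2\rfloor$. Then
\[
\det(E_j^T-M_j)=1+2\cos(2\pi T/3^j),
\]
which vanishes exactly when $T\equiv\pm3^{j-1}\pmod{3^j}$. All these factors
are non-zero exactly when $3^{\lfloor n/2\rfloor}$ divides $T$. If $n$ is
odd, append the scalar block $-1$ to both $E$ and $M$, which excludes the odd
horizons.
\end{proof}

\begin{example}
Example~\ref{ex} has order five and spacing $8$. A real problem of order five
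can have spacing $18$, but no more. There is a reachable real system of order
twenty, with suitable boundary conditions, whose first well-posed horizon is
$3^{10}=59049$.
\end{example}

\subsection{Rational data}

Let $\Omega$ be the set of non-zero eigenvalues of $A_F$, and let $\cU$ be
the multiplicative group it generates. The roots of unity in $\cU$ form a
finite cyclic group, whose order we denote by $w$.

We recall the Skolem--Mahler--Lech theorem \cite{Lech}: a sum of the form
(\ref{exp}) in which no quotient of two distinct bases is a root of unity
either is identically zero or has finitely many integer zeros. Its use for
intersections of iterated subspaces goes back to Arnold \cite{Arn}. By
(\ref{shear}), whether $T\ge n$ is well posed depends only on which of
finitely many minor sequences vanish at $T$. On a progression $T=r+wt$, the
bases in (\ref{exp}) become $\mu^w$, and the $w$-th powers in $\cU$ form a
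torsion-free group. Therefore \emph{$\cW$ is eventually periodic, and its
least eventual period divides $w$.}

It remains to bound $w$. For a single rational recurrence only quotients of
two eigenvalues matter, and bounds on the period go back to \cite{BM}. Here
longer products matter. We show that the odd part of $w$ nevertheless obeys
the same restriction as the order of a rational matrix of finite order,
see \cite{LN}. We denote Euler's function by $\varphi$.

\begin{lemma}\label{lem:galois}
Let $A_F$ be rational, and let $w=\prod_pp^{a_p}$. Then
\begin{equation}\label{cryst}
2^{a_2}\le4n,\qquad \sum_{p\mid w,\;p\text{ odd}}\varphi(p^{a_p})\le n .
\end{equation}
\end{lemma}

\begin{proof}
Let $U_j$ be the group of $j$-th roots of unity. The field
$\mathbb Q(\Omega)$ is Galois over $\mathbb Q$ and contains $U_w$. Its Galois
group acts faithfully on $\Omega$, and its action on $U_w$ defines a
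surjection $\chi$ onto $(\Z/w\Z)^\times$. Let $G$ be a minimal subgroup on
which $\chi$ is still surjective. By minimality, every maximal subgroup of
$G$ contains $G\cap\ker\chi$. Since the image of $\chi$ is abelian, every
maximal subgroup of $G$ is normal. Hence $G$ is nilpotent, and it is the
direct product of its Sylow subgroups.

If $a_2\ge3$, the group $(\Z/2^{a_2}\Z)^\times$ has an element of order
$2^{a_2-2}$. It lifts to an element of $G$ of $2$-power order, which must
have a cycle of length at least $2^{a_2-2}$ on $\Omega$. This gives the first
inequality, which is trivial for $a_2\le2$.

Let $p$ be an odd prime dividing $w$, and let $a=a_p$. We claim that there is
a $G$-orbit in $\Omega$ whose size is divisible by $p^{a-1}$ and whose point
stabilisers act trivially on $U_p$.

Write $G=P\times P'$, where $P$ is the Sylow $p$-subgroup, and let $\Z_p$
denote the $p$-adic integers. The group $P'$ acts on $U_{p^a}$ through a
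character $\tau:P'\to\Z_p^\times$ with values in the $(p-1)$-th roots of
unity. The element
\[
\varepsilon=\frac1{|P'|}\sum_{g\in P'}\tau(g)^{-1}g\in\Z_p[G]
\]
commutes with $P$ and acts as the identity on $U_{p^a}$. Now $U_{p^a}$ is a
submodule of $\cU\otimes\Z_p$, which is a quotient of the permutation module
with basis $[\lambda]$, $\lambda\in\Omega$. Consequently, an element of
$\Z_p[G]$ that does not annihilate $U_{p^a}$ cannot annihilate every
$[\lambda]$. If $a=1$, choose $\lambda$ with $\varepsilon[\lambda]\ne0$. If
$a\ge2$, take $g\in P$ acting on $U_{p^a}$ with order $p^{a-1}$, and choose
$\lambda$ with
\[
(g^{p^{a-2}}-1)\,\varepsilon\,[\lambda]\ne0 .
\]
Then $g^{p^{a-2}}$ moves $\lambda$, so that the $P$-orbit of $\lambda$ has at
least $p^{a-1}$ elements. Its size is a power of $p$ and divides that of the
$G$-orbit. In both cases $\varepsilon[\lambda]\ne0$. If $g'\in P'$ fixes
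$\lambda$, then
$\varepsilon[\lambda]=\varepsilon g'[\lambda]=\tau(g')\varepsilon[\lambda]$,
whence $\tau(g')=1$. The stabiliser of $\lambda$ is the product of its
intersections with $P$ and $P'$, and $P$ acts trivially on $U_p$. Thus this
stabiliser, and each of its conjugates, acts trivially on $U_p$. The claim is
proved.

Assign each odd prime dividing $w$ to one such orbit. Suppose that
$p_1,\ldots,p_s$ are assigned to the orbit $O$. Its stabilisers lie in the
kernel of the surjection $G\to\prod_i(\Z/p_i\Z)^\times$. Hence
$\prod_i(p_i-1)$ divides $|O|$, and so does $2^{s-1}(p_i-1)$ for each $i$.
The latter number is coprime to $p_i^{a_{p_i}-1}$, which also divides $|O|$.
It follows that
\[
|O|\ge2^{s-1}\max_i\varphi(p_i^{a_{p_i}})\ge\sum_i\varphi(p_i^{a_{p_i}}).
\]
Summing over the orbits and using $|\Omega|\le n$ completes the proof.
\end{proof}

\begin{theorem}\label{th:q}
An odd integer $\prod p^{b_p}$, with $b_p\ge1$, is the least eventual period
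of $\cW$ for some problem of order $n$ with rational data if and only if
$\sum\varphi(p^{b_p})\le n$. Moreover, as $n\to\infty$,
\[
\log\gamma_{\mathbb Q}(n)=(1+o(1))\sqrt{n\log n}.
\]
\end{theorem}

\begin{proof}
The condition on the period is necessary by Lemma~\ref{lem:galois}, since the
period divides $w$. Conversely, suppose that it holds. The period $1$ occurs
for $d=0$. For any other period, let $A$ be the direct sum of the companion
matrices $A_p$ of the cyclotomic polynomials of orders $p^{b_p}$, completed
by an identity block. Take $B=0$, $H=I$ and the single constraint
$c\,(x(T)-x(0))=v$, where the rational row $c$ is non-zero on each block
$A_p$. The matrix $A_p^T-I$ is zero if $p^{b_p}$ divides $T$, and invertible
otherwise. Hence the ill-posed horizons are exactly the multiples of
$\prod p^{b_p}$.

For the upper bound on $\gamma_{\mathbb Q}(n)$, note that the spacing is at
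most $w$. By Landau's theorem \cite{Lan}, the largest product of powers of
distinct primes whose sum is at most $s$ has logarithm
$(1+o(1))\sqrt{s\log s}$. Fix an integer $L\ge2$. By (\ref{cryst}), the
primes $p\le L$ contribute at most $L\log(4n)$ to $\log w$, and the other
prime divisors of $w$ satisfy $\sum p^{a_p}\le(1+1/L)n$. Letting first $n$
and then $L$ tend to infinity gives the upper bound.

For the lower bound, let $p$ be a prime, and let $E_p$ be the cyclic shift
restricted to the $(p-1)$-dimensional space of vectors in $\mathbb Q^p$ with
zero sum. Let $\eta=(p-1,-1,\ldots,-1)$, let $c$ be the first coordinate
functional, and set $M_p=-\eta c$. Then
\[
\det(E_p^T-M_p)=(\det E_p)^T\,(1+cE_p^{-T}\eta).
\]
The last factor is $p$ if $p$ divides $T$, and zero otherwise. Take the
direct sum of these blocks over the primes $p\le y$, where $y$ is the largest
prime with $\sum_{p\le y}(p-1)\le n$. Complete $E$ to order $n$ with the
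scalar blocks $2,3,\ldots$, and $M$ with zeros. By Lemma~\ref{lem:real}, we
obtain a problem whose well-posed horizons are the multiples of
$\prod_{p\le y}p$. The prime number theorem gives $n\sim y^2/(2\log y)$ and
$\log\prod_{p\le y}p\sim y\sim\sqrt{n\log n}$.
\end{proof}

\begin{remark}\label{rem:open}
For real data of order $n$, Theorem~\ref{th:n} places the worst value of
$T_1$ between $\gamma_{\mathbb R}(n)$ and $n+2^n-1$. We have not determined
it, nor its counterpart for rational data. It can exceed the spacing bound,
because of finitely many exceptional zeros. For instance,
$E=\diag\{2,4\}$ and
$M=\left[\begin{smallmatrix}14&720\\-1&-56\end{smallmatrix}\right]$ give
$\det(E^T-M)=(2^T-2)(2^T-4)(2^T-8)$, so that $T_1=4>\gamma_{\mathbb R}(2)$.
Theorem~\ref{th:d} leaves no such gap.
\end{remark}

\section{Conclusions}

For the time-invariant LQ problem with positive semidefinite cost and
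two-sided boundary conditions, the first $2^d$ horizons decide whether any
horizon is well posed, and fewer do not suffice. The number $d$ is read from
the boundary conditions alone. For a fixed order of the system, the worst
long-run spacing of the well-posed horizons depends on whether the data are
complex, real or rational. The extremal problems in Lemmas~\ref{lem:ap}
and~\ref{lem:real} have $Q=0$, $S=0$ and $R=1$, so that the algebraic Riccati
equation has the solution $X=0$. The long waits therefore occur within the
class of problems that the method of \cite{FN} solves.

\end{document}
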